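# ELECTRE TRI-nB, pseudo-disjunctive: the hierarchy of models and the limits of their axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

ELECTRE TRI-nB sorts alternatives by comparing them with several limiting profiles. Bouyssou, Marchant and Pirlot characterized its most restricted pseudo-disjunctive model by a maximal antichain condition. We study the other models in their framework: two categories, finitely many alternatives, equivalent levels identified, and profiles chosen among the alternatives. We extend their condition to any given outranking relation whose strict part has no even circuit. We determine all inclusions between the models, and show that the pseudo-disjunctive method is equivalent neither to its idealization nor to the pseudo-conjunctive method. Finally, for every fixed number of attributes above a very large constant, we prove that none of the four other pseudo-disjunctive models has a finite first-order axiomatization, and that each is NP-hard to recognize.

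## 1 Introduction

ELECTRE TRI-nB, or ETRI-nB, is a sorting method due to Fernández et al. (2017). It can be used with a pseudo-conjunctive (pc) or a pseudo-disjunctive (pd) assignment rule. Bouyssou, Marchant and Pirlot (2023), henceforth BMP23, proved that ETRI-nB-pc and its idealization, Model $E$, generate exactly the partitions that are linear in the sense of Goldstein (1991). They left open whether ETRI-nB-pd does the same.

Bouyssou, Marchant and Pirlot (2024), henceforth BMP24, studied four idealizations of ETRI-nB-pd, namely $F^{\underline u}\subseteq F^u\subseteq F^c\subseteq F$. Their main theorem characterizes the smallest one. They asked whether ETRI-nB-pd is equivalent to $E$ or to $F$. They also left undecided the strictness of $F^c\subseteq F$ and the characterization of the larger models. We know of no later progress on these questions.

We obtain three results, all in the framework of BMP24.

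1. Their characterization extends from the dominance relation to any given outranking relation whose strict part has no even circuit (Section 4).
2. ETRI-nB-pd is strictly included in $E$ and is incomparable with $F^c$ and $F$. Moreover, $F^c\subsetneq F\subsetneq E$ (Section 5). The last inclusion is stated in BMP24, but the example given there turns out to belong to $F$, so we supply a new one.
3. For every sufficiently large fixed number of attributes, $F^u$, $F^c$, $F$ and ETRI-nB-pd have no finite first-order axiomatization and are NP-hard to recognize (Section 6). Thus the model characterized in BMP24 is the only one of the five that admits such a characterization in general.

Impossibility results for universal axioms in measurement theory go back to Scott and Suppes (1958) and Titiev (1972). We must allow alternating quantifiers, since they occur in the maximal antichain condition. Belahcène et al. (2018) showed that fitting a noncompensatory sorting model to a partial list of assignments is NP-hard. In our problem, the category of every alternative is given.

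## 2 Framework and notation

Let $N=\{1,\dots,n\}$ and let $\langle\mathcal A,\mathcal U\rangle$ be a partition of a finite set $X=\prod_{i\in N}X_i$ into satisfactory and unsatisfactory alternatives. Write $x_i\succsim_i y_i$ if replacing $y_i$ by $x_i$ never takes an alternative out of $\mathcal A$. The partition is *linear* if every $\succsim_i$ is complete. Following BMP24, we identify equivalent levels and delete attributes with a single level. A linear partition obeying this convention is called *reduced*. We identify a model with the class of reduced partitions it represents.

We number the levels **from best to worst**, so that $X_i=\{0,\dots,m_i\}$ with $m_i\ge1$ and $0$ best. We order $X$ componentwise by $\le$, with strict part $<$, and write $e_i$ for the unit vectors. Then $\mathcal A$ is a down-set. Its $\le$-maximal elements, the minimally satisfactory alternatives, form the antichain $\mathcal A_*$. Conversely, a down-set defines a reduced partition if it *separates* all consecutive levels: for all $i$ and $h<m_i$, some $x\in\mathcal A$ has $x_i=h$ and $x+e_i\notin\mathcal A$.

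For fixed $n$, a *first-order axiom* is a sentence built from the statements $(x_1,\dots,x_n)\in\mathcal A$ and $x_i=y_i$ by means of connectives and quantifiers over levels. Quantifiers over alternatives, attributes and coalitions can be expressed in this way.

## 3 The pseudo-disjunctive models: a digest and two lemmas

Let $S$ be a relation on $X$ with asymmetric part $P$. We say that $x$ *outranks* $y$ if $xSy$, and that $x$ *beats* $y$ if $xPy$. Let $\mathcal P\subseteq X$ be a set of *profiles*, none of which beats another. The pair $(S,\mathcal P)$ *represents* $\mathcal A$ if, for all $x\in X$,
$$
x\notin\mathcal A\iff x\text{ is beaten by some profile and beats no profile}.\tag{1}
$$
We say that $S$ represents $\mathcal A$ if this holds for some $\mathcal P$.

The requirement $\mathcal P\subseteq X$ comes from BMP24, and it matters. If new levels were allowed, any down-set could be obtained from the relation $\le$ and the profiles $u-(\frac12,\dots,\frac12)$, with $u$ minimal in $\mathcal U$.

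**Definition 1 (Models $F$, $F^c$, $F^u$, $F^{\underline u}$).** In Model $F$, there are nondecreasing maps $\alpha_i,\beta_i:X_i\to X_i$ with $h\le\alpha_i(h)\le\beta_i(h)$, and a nonempty family $\mathcal F\subseteq2^N$ closed under supersets, such that
$$
xSy\iff\{i:x_i\le\alpha_i(y_i)\}\in\mathcal F\ \text{ and }\ x_i\le\beta_i(y_i)\text{ for all }i.
$$
Model $F^c$ is the case without veto, $\beta_i\equiv m_i$. Model $F^u$ further requires $\mathcal F=\{N\}$, and we then call $S$ a *unanimity relation*. Model $F^{\underline u}$ further requires each $\alpha_i$ to be the identity.

**Definition 2 (ETRI-nB-pd, denoted by $\mathrm{PD}$).** There are increasing cost scales $g_i:X_i\to\mathbb R$, weights $w_i\ge0$ of sum 1, thresholds $0\le qt_i\le pt_i\le vt_i$, and $\lambda\in[\frac12,1]$. Put $\delta_i=g_i(x_i)-g_i(y_i)$. The index $c_i$ is 1 for $\delta_i\le qt_i$ and 0 for $\delta_i>pt_i$. The index $d_i$ is 0 for $\delta_i\le pt_i$ and 1 for $\delta_i>vt_i$. Both are interpolated linearly in between. With $c=\sum_iw_ic_i$,
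$$
xSy\iff\sigma(x,y):=c\prod_{i:\,d_i>c}\frac{1-d_i}{1-c}\ \ge\ \lambda .
$$

The original definitions use semiorders, or scales, compatible with an unspecified weak order on $X_i$. Rule (1) is monotone for that weak order, which is therefore contained in $\succsim_i$. For a reduced partition the two orders coincide, so the definitions above are equivalent to the original ones.

**Theorem 1 (BMP23, BMP24).** *Every reduced partition belongs to $E$, which is equivalent to ETRI-nB-pc. A reduced partition belongs to $F^{\underline u}$ iff $\mathcal A_*$ is a maximal antichain of $X$.*

Linearity and the maximality of $\mathcal A_*$ are both first-order axioms.

The *losses* of $x$ against $y$ are the triples $(i,x_i,y_i)$ with $x_i>y_i$. We call $S$ an *outranking relation* if

- $S$ is reflexive;
- $x'\le x$, $xSy$ and $y\le y'$ imply $x'Sy'$;
- whether $xSy$ depends only on the losses of $x$ against $y$.

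The relations of Definitions 1 and 2 have these properties. The second property also holds for $P$. The last two imply that deleting losses preserves outranking.

Put $\phi_i(h)=\max\{h':(h'e_i)S(he_i)\}$. This map is nondecreasing, $\phi_i(h)\ge h$, and
$$
xSy\ \Rightarrow\ x_i\le\phi_i(y_i)\text{ for all }i.
$$
The converse holds when $x$ has at most one loss against $y$. We use these facts without further mention. A binary attribute $i$ is *free* if $e_iS0$, and *blocking* otherwise.

**Lemma 1.** *Let $S$ be an outranking relation and let $(S,\mathcal P)$ represent a down-set $\mathcal A$.*

*(a) Profiles belong to $\mathcal A$, and so do points that beat a profile. A point of $\mathcal A$ that is beaten by a profile beats a profile.*

*(b) If $xS0$, then $x\in\mathcal A$.*

*(c) If $p\in\mathcal P$, $a\in\mathcal A$ and $p\le a$, then $aSp$.*

*(d) If some profile outranks $0$, every binary attribute $i$ with $e_i\in\mathcal A$ is free.*

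*Proof.* Part (a) follows from (1). In (b), $x$ outranks every point, so nothing beats it.

If (c) fails, $p$ beats $a$, so $a$ beats a profile $q$. Since $p\le a$, $p$ beats $q$, which is impossible.

For (d), let $p$ be a profile with $pS0$ and suppose that $i$ is blocking. Then $p_i=0$ and $p$ beats every $x$ with $x_i=1$. So $e_i$ beats a profile $q$. We must have $q_i=1$, and then $p$ beats $q$, which is impossible. ∎

Fix a set $B$ of $\kappa\ge1$ attributes. The *type* of a binary attribute $j\notin B$ is the set of triples $(b,h,h')$, with $b\in B$ and $h,h'\in X_b$, such that $(e_j+he_b)S(h'e_b)$.

**Lemma 2.** *Suppose that each attribute in $B$ has at most 102 levels. A relation of Model $F$ gives rise to at most $2^\kappa+1$ types. A relation of $\mathrm{PD}$ gives rise to at most $\gamma\kappa^2$ types, where $\gamma$ is an absolute constant.*

*Proof.* A blocking attribute has the empty type. In Model $F$, for a free $j$ and a given $b$, the condition on $(h,h')$ is either $h\le\alpha_b(h')$ or $h\le\beta_b(h')$. This gives the first bound.

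In $\mathrm{PD}$, let $\xi=w_j(1-c_j)$ and $\eta=1-d_j$ be computed for the loss on $j$. Let $\xi',\eta'$ be the corresponding numbers for $(b,h,h')$, and put $t=\xi+\xi'$. Then $\sigma=(1-t)\min(1,\eta/t)\min(1,\eta'/t)$, with $\sigma=1$ if $t=0$. Hence $\sigma\ge\lambda$ iff
$$
1-t-\lambda,\qquad(1-t)\eta-\lambda t,\qquad(1-t)\eta'-\lambda t,\qquad(1-t)\eta\eta'-\lambda t^2
$$
are all nonnegative. So the type of $j$ is determined by the signs at $(\xi,\eta)$ of $O(\kappa)$ polynomials of degree at most 2 that do not depend on $j$. A list of $s$ such polynomials in two variables realizes $O(s^2)$ sign vectors (see Basu, Pollack and Roy, 2005). ∎

We also use the representation theorem for semiorders of Scott and Suppes (1958), in the following form. For every nondecreasing map $\phi$ on a finite chain with $\phi(h)\ge h$, there is an increasing real function $g$ such that
$$
h'\le\phi(h)\iff g(h')-g(h)\le1.\tag{2}
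$$

## 4 A characterization for a given outranking relation

Let $S$ be an outranking relation, and let $\mathcal Q$ be the set of points of $\mathcal A$ that no point of $\mathcal U$ beats. Put $K_0=\varnothing$ and
$$
K_{t+1}=\{p\in\mathcal Q:\text{ every }a\in\mathcal A\text{ beaten by }p\text{ beats a point of }K_t\}.
$$
These sets increase to a limit $K$. The construction adapts the grounded extension of Dung (1995). The role of even circuits is also known in argumentation theory (see Dunne and Bench-Capon, 2001).

**Theorem 2.** *Suppose that $P$ has no elementary circuit of even length in $\mathcal A$. Then $S$ represents $\mathcal A$ iff every point of $\mathcal U$ is beaten by a point of $K$. In that case, $K$ is the largest possible set of profiles.*

*The hypothesis holds whenever $\phi_i$ is the identity for all but at most two attributes.*

*Proof.* Sufficiency. If $p\in K_t$ beats $p'\in K_{t'}$, then $p'$ beats a point of $K_{t-1}$. The sum of the two indices could thus be decreased indefinitely. So no point of $K$ beats another, and (1) holds with $\mathcal P=K$ by construction.

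Necessity. Let $(S,\mathcal P)$ represent $\mathcal A$, so that $\mathcal P\subseteq\mathcal Q$. A profile outside $K$ beats some $a\in\mathcal A$ that beats no point of $K$. This $a$ is not a profile, and it beats a profile, which is again outside $K$. Continuing until the first repetition, we obtain an elementary circuit in which profiles and non-profiles alternate. This is excluded, so $\mathcal P\subseteq K$.

For the last assertion, suppose that $\phi_i$ is the identity for $i\ge3$. Along a circuit of $P$, these coordinates never decrease, so they are constant. Choose $g_1,g_2$ as in (2). On an arc $xPy$ of the circuit, either $x<y$, or $y$ has exactly one loss against $x$. In the second case, one $g_i$ increases by more than 1 and the other decreases by at most 1. So $g_1+g_2$ increases on every arc, which is absurd. ∎

When $S$ is $\le$, we have $K=\mathcal A_*$, and Theorem 2 reduces to the characterization of $F^{\underline u}$ in Theorem 1.

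## 5 The hierarchy of models

**Theorem 3.** *We have*
$$
F^{\underline u}\subsetneq F^u\subsetneq F^c\subsetneq F\subsetneq E\qquad\text{and}\qquad F^u\subsetneq\mathrm{PD}\subsetneq E.
$$
*Moreover, $\mathrm{PD}$ is incomparable with $F^c$ and with $F$.*

*Proof.* The first two strict inclusions are due to BMP24. The inclusion $F^u\subseteq\mathrm{PD}$ follows from (2), taking positive weights, $qt_i=1$ and $\lambda=1$. All remaining assertions follow from the three parts below. Each example is a down-set that separates all consecutive levels.

**Part 1: $F\not\subseteq F^c$.** Let $X=\{0,1,2\}^3\times\{0,1\}$ and
$$
\mathcal A=\{x:x\le(1,1,1,0)\}\cup\{e_4\}.
$$
Take $\alpha_i$ to be the identity and $\mathcal P=\{0\}$. Put a veto only between levels 0 and 2 of attributes 1, 2 and 3, and let $\mathcal F$ consist of the supersets of $\{4\}$ and of $\{1,2,3\}$. Then $xS0$ iff $x\in\mathcal A$, so the partition belongs to $F$. Up to the numbering of levels, this is the partition said to lie outside $F$ in the proof of Proposition 2 of BMP24.

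Suppose that it has a representation in $F^c$. For $i\le3$, we have $2e_i\in\mathcal U$, so $N\setminus\{i\}\notin\mathcal F$ by Lemma 1(b). Thus $\mathcal F\subseteq\{\{1,2,3\},N\}$. If attribute 4 were free, $S$ would not depend on it. So it is blocking.

A profile $p$ beating $2e_1$ therefore has $p_4=0$, whence $p\le(1,1,1,0)$. We have $p_2\le\phi_2(0)$, and $\phi_2(p_2)\ge1$ by Lemma 1(c). Whether $p_2$ is 0 or 1, this gives $\phi_2(0)\ge1$. By symmetry, $\alpha_i(0)=\phi_i(0)\ge1$ for all $i\le3$. Hence $pS0$, contradicting Lemma 1(d).

**Part 2: $\mathrm{PD}\not\subseteq F$.** Let $X=\{0,1\}^3\times\{0,1,2\}$ and
$$
\mathcal A=\{x:3x_1+3x_2+4x_3+x_4\le4\}.
$$
This partition belongs to $\mathrm{PD}$: take $g_i(h)=h$, $qt_i=0$, $pt_i=2$, weights $(3,3,4,1)/11$, $\lambda=9/11$ and $\mathcal P=\{0\}$. Suppose that it has a representation in $F$. Note that a profile has at most one nonzero binary coordinate.

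*Case 1: some profile outranks $0$.* Attributes 1, 2 and 3 are then free. For $j\le3$, write $hR_jh'$ if $(e_j+he_4)S(h'e_4)$. Write $hR_0h'$ if $(he_4)S(h'e_4)$. Then $R_j\subseteq R_0$. The inclusion is strict, for otherwise $e_j+2e_4\in\mathcal U$ and $2e_4\in\mathcal A$ would compare in the same way with every profile. Each of these four relations is given either by $\alpha_4$ or by $\beta_4$, so $R_1=R_2=R_3$. Since $e_3+e_4\in\mathcal U$, Lemma 1(b) shows that $1R_j0$ fails for $j=1,2,3$.

Let $p$ be a profile beating $e_3+e_4$. As attribute 3 is free, $p_4=0$, and so $pS0$. Choose $j\in\{1,2\}$ with $p_j=0$. Then $p$ beats $e_j+e_4\in\mathcal A$, which must beat a profile $q$. Every profile with $q_4\le1$ outranks $e_j+e_4$. Hence $q=2e_4$ and $\phi_4(1)=1$. But then $p$ beats $q$, a contradiction.

*Case 2: no profile outranks $0$.* A profile $p$ beating $e_1+e_2$ then has $p_1=1$ or $p_2=1$. Say $p=e_1+p_4e_4$, with $p_4\le1$. Then attribute 2 is blocking and $p_4\le\phi_4(0)$. Lemma 1(c), applied to $e_1+e_4$, gives $\phi_4(p_4)\ge1$. Hence $\phi_4(0)\ge1$.

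A profile $p'$ beating $e_3+e_4$ is therefore not $e_3$. So $p'_3=0$ and $p'Se_4$. It follows that $p'_2=0$ and that $p'$ beats $a=e_2+e_4\in\mathcal A$. But a profile $q$ outranked by $a$ has $q_2=1$, hence $q\le a$. So $a$ beats no profile, contradicting Lemma 1(a).

**Part 3: $F^c\not\subseteq\mathrm{PD}$.** Take a set $B$ of $\kappa\ge5$ elements with $\binom{\kappa-2}{3}-2>\gamma\kappa^2$. Consider the bipartite incidence graph between the elements and the three-element subsets of $B$. Take one binary attribute per vertex, and identify an alternative with its support. Let $\mathcal A$ consist of the empty set, the single vertices and the edges.

As in Proposition 3 of BMP24, this partition belongs to $F^c$: use the profile $0$, and let $\mathcal F$ consist of the complements of the members of $\mathcal A$.

Suppose that it has a representation in $\mathrm{PD}$, and put $\mathcal D=\{x:xS0\}\subseteq\mathcal A$. Then $xSy$ iff $x\setminus y\in\mathcal D$.

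Assume first that no profile is in $\mathcal D$. A profile $p$ that beats a non-edge $\{i,j\}$ then meets it in exactly one vertex, say $i$. Moreover, $j$ is blocking and $p\setminus\{i\}\in\mathcal D$. So the free vertices are pairwise adjacent, and there are at most two of them. Now choose for $\{i,j\}$ two blocking elements of $B$, and let $k$ be a blocking neighbour of $i$. Then $k\notin p$, and $p$ beats the edge $\{i,k\}$. This edge outranks only its supersets, so it beats no profile, a contradiction.

Hence some profile $p$ is in $\mathcal D$, and all vertices are free by Lemma 1(d). Let $a$ be an edge disjoint from $p$. If $a\notin\mathcal D$, then $p$ beats $a$, so $a$ beats a profile $q$. The set $q\setminus a$ is not in $\mathcal D$, so it has two elements. Thus $a=a\setminus q\in\mathcal D$, a contradiction.

So every edge disjoint from $p$ is in $\mathcal D$, and no non-edge is. The three-element subsets of $B$ that are not vertices of $p$ and contain no vertex of $p$ therefore have distinct types. There are at least $\binom{\kappa-2}{3}-2$ of them, contradicting Lemma 2. ∎

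## 6 The limits of axiomatization

**Theorem 4.** *There is a constant $n_0$ such that the following holds for every $n\ge n_0$ and every class $M$ with $F^u\subseteq M\subseteq F\cup\mathrm{PD}$.*

1. *No finite set of first-order axioms characterizes $M$ among the finite reduced partitions with $n$ attributes.*
2. *Deciding whether a reduced partition with $n$ attributes, given by its complete table, belongs to $M$ is NP-hard. For $F^u$, $F^c$ and $F$, it is NP-complete.*

The proof builds a partition whose representation forces a single relation to represent a whole list of down-sets. The thresholds of that relation then encode truth values.

### 6.1 Sections and stacks

Let $X=W\times Y$, where $W$ and $Y$ are products of attributes. The *section* of $\mathcal A$ at $w$ is $\mathcal A_w=\{y:(w,y)\in\mathcal A\}$. An outranking relation $S$ on $X$ induces outranking relations $S_W$ and $S_Y$, obtained by holding the other component fixed. An outranking relation is *sharp* if $\phi_i(0)=0$ for all $i$, that is, if only $0$ outranks $0$.

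**Lemma 3.** *Let $(S,\mathcal P)$ represent $\mathcal A$, let $S_Y$ be sharp, and let $\mathcal A_w$ contain a nonzero point. Suppose that $w'=w$ for every profile $(w',q)$ such that $q\ne0$ and either $w'S_Ww$ or $wS_Ww'$. Then $S_Y$ represents $\mathcal A_w$.*

*Proof.* Call a profile *local* if it has the form $(w,q)$ with $q\ne0$. By sharpness, a point $(w,y)$ with $y\ne0$ outranks only local profiles.

Suppose that a profile $(w',0)$ has $w'S_Ww$. It beats every $(w,y)$ with $y\ne0$. One of these points is in $\mathcal A$, so it beats a profile, which is local. That profile is beaten by $(w',0)$, which is impossible.

Hence only local profiles outrank, or are outranked by, a point $(w,y)$ with $y\ne0$. Since $0\in\mathcal A_w$ and nothing in $Y$ beats $0$, the local profiles represent $\mathcal A_w$. ∎

For the converse direction, call $p$ *tight* for a down-set $\mathcal B$ if all points outranking $p$ are in $\mathcal B$ and $p$ beats no point of $\mathcal B$. A relation *fits* $\mathcal B$ if every point outside $\mathcal B$ is beaten by a tight point. It then represents $\mathcal B$, with the tight points as profiles.

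A down-set $\mathcal A\subseteq W\times Y$ is a *stack* if

- $\mathcal A_w=\varnothing$ iff $\mathcal A_{w'}=\{0\}$ for some $w'<w$;
- $\mathcal A_w\ne Y$ implies $\mathcal A_{w'}\subseteq\{0\}$ for all $w'>w$.

**Lemma 4.** *Suppose that a sharp unanimity relation on $Y$ fits every section of a stack $\mathcal A$ other than $\varnothing$, $\{0\}$ and $Y$. Extend it to $W\times Y$ by taking $\alpha_i$ to be the identity on the attributes of $W$. The extension is sharp and fits $\mathcal A$.*

*Proof.* Sharpness is clear. Let $(w,y)\notin\mathcal A$. If $\mathcal A_w\subseteq\{0\}$, some $w'\le w$ has section $\{0\}$. Then $(w',0)$ is tight and beats $(w,y)$.

Otherwise, let $q$ be tight for $\mathcal A_w$ and beat $y$. We have $q\ne0$, since $0$ beats every nonzero point. All points outranking $(w,q)$ are in $\mathcal A$. A point $(w',y')$ beaten by $(w,q)$ has either $w'=w$ and $y'\notin\mathcal A_w$, or $w'>w$ and $y'\ne0$. So $(w,q)$ is tight, and it beats $(w,y)$. ∎

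### 6.2 Forcing a common relation

Fix $\kappa$ so large that
$$
\gamma\kappa^2\le2^\kappa+1\qquad\text{and}\qquad3^\kappa>4(2^\kappa+1)(2\kappa+4).
$$
Let $\mathcal H_1,\dots,\mathcal H_r$ be down-sets of $Y$, each containing a nonzero point. Let $\omega$ be the worst point of $Y$.

The product $W$ has a set $B$ of $\kappa$ attributes with levels $0,\dots,101$, called *axes*. It also has the following binary attributes, called *selectors*:

- one *ordinary* selector $j$ for each *label* $s^j\in\{2,4,\dots,100\}^B$;
- selectors $j_1,\dots,j_r$, all with label $(1,\dots,1)$;
- one selector $j_0$ without a label.

A point *uses* a selector if its coordinate on that selector is 1. Define $\mathcal A=\mathcal A[\mathcal H_1,\dots,\mathcal H_r]\subseteq W\times Y$ by the following table.

| $w$ | $\mathcal A_w$ |
|---|---|
| $w$ uses no selector | $Y$ |
| $w$ uses exactly one selector $j$, which is ordinary, and $w_b<s^j_b$ for all $b\in B$ | $Y$ |
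| $w=e_{j_k}$, with $1\le k\le r$ | $\mathcal H_k$ |
| $w=e_j+s^j_be_b$, with $j\ne j_0$ and $b\in B$ | $\{0\}$ |
| $w=e_j+e_l$, with $j,l$ distinct selectors other than $j_0$ | $\{0\}$ |
| $w=e_{j_0}$ | $\{0\}$ |
| all other $w$ | $\varnothing$ |

This is a stack. Indeed, the points with section $\{0\}$ are maximal among those with a nonempty section, and every $w$ in the last row lies above one of them. Also, the sections strictly above $e_{j_k}$ are contained in $\{0\}$.

**Proposition 1.** *If a relation $S$ of Model $F$ or of $\mathrm{PD}$ represents $\mathcal A[\mathcal H_1,\dots,\mathcal H_r]$, then $S_Y$ is sharp and represents every $\mathcal H_k$.*

*Proof.* Fix a set of profiles. Each profile uses at most two selectors. Call $v\in\{2,4,\dots,100\}$ *hidden* on axis $b$ if $\phi_b$ takes neither of the values $v-1$ and $v$.

*Step 1: some axis has at most two hidden values.* Suppose not. Then at least $3^\kappa$ ordinary selectors $j$ have $s^j_b$ hidden on $b$ for every $b$. Classify these selectors by their type and by the answers to two questions:

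- Is there a profile $e_j+e_{j'}$ with $j'$ a free selector?
- Is there a profile $e_j+e_{j'}$ with $j'$ a blocking selector?

By Lemma 2, some class $\Gamma$ has at least $2\kappa+5$ members. List them by nondecreasing sum of the coordinates of their labels. For $l\in\Gamma$, put
$$
a^l=\Big(e_l+\sum_{b\in B}(s^l_b-1)e_b,\ \omega\Big)\in\mathcal A.
$$
If $j$ precedes $l$, then $s^j_b<s^l_b$ for some $b$. For such a $b$, put $h=s^j_b+1$. As labels are even,
$$
u:=e_j+he_b\in\mathcal U\qquad\text{and}\qquad u':=e_l+he_b\le a^l.\tag{3}
$$
Since $j$ and $l$ have the same type, a profile using neither of them compares in the same way with $u$ and with $u'$.

We claim that no profile beats $a^l$ when $l$ has at least three predecessors. Otherwise, $a^l$ beats a profile $p$. Choose a predecessor $j$ not used by $p$, and take $u,u'$ as in (3). Then $u'$ beats $p$. There are three cases.

- If $p$ does not use $l$, then $u$ beats $p$, although $u\in\mathcal U$.
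- If $p$ uses only $l$, then $p\le a^l$ or $p=e_l+s^l_{b'}e_{b'}$ for some axis $b'$. Since $s^l_{b'}$ is hidden, $\phi_{b'}(s^l_{b'}-1)\ge s^l_{b'}$. Either way $pSa^l$, although $a^l$ beats $p$.
- If $p=e_l+e_{l'}$ for a selector $l'$, then $l'$ is blocking and $h\le\phi_b(0)$. So there is also a profile $e_j+e_{j'}$ with $j'$ blocking. The point $u\in\mathcal U$ beats it, which is impossible.

This proves the claim.

Now let $j$ be the fourth member of $\Gamma$. It has at least $2\kappa+1$ successors, so three of them satisfy $s^l_b>s^j_b$ for the same $b$. Let $p$ be a profile beating the point $u$ of (3). Choose one of these three successors $l$ that $p$ does not use. Again there are three cases.

- If $p$ does not use $j$, it beats $u'$, and hence $a^l$.
- If $p$ uses only $j$, then $\phi_b(p_b)\le s^j_b$. Since $s^j_b$ is hidden, $\phi_b(p_b)\le s^j_b-2$. So $p$ beats $e_j+(s^j_b-1)e_b$, and hence $a^j$.
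- If $p=e_j+e_{j'}$ for a selector $j'$, then $j'$ is free and $h>\phi_b(0)$. So there is a profile $e_l+e_{l'}$ with $l'$ free. It beats $u'$, and hence $a^l$.

Each case contradicts the claim, which completes Step 1.

From now on, $b$ is an axis with at most two hidden values. For $h\le47$, the map $\phi_b$ takes at least $h+1$ distinct values not exceeding $2h+6$. Since it is nondecreasing and bounded by 101,
$$
\phi_b(h)\le2h+6\quad\text{for all }h.\tag{4}
$$

*Step 2: every free selector $j$ is ordinary and has $s^j_b\ge20$.* Take $l$ with $s^l_b=100$, and put $x=e_l+100e_b\in\mathcal A$. Some profile $p$ beats $x+e_b$. If $\phi_b(p_b)<100$, then $p$ also beats $x$, so $x$ beats a profile. In either case, some profile $p^*$ has $\phi_b(p^*_b)\ge100$. By (4), $p^*_b\ge47>\phi_b(20)$. For a free $j$, the point $e_j+20e_b$ therefore beats $p^*$ and belongs to $\mathcal A$. This proves the assertion. In particular, $j_0,\dots,j_r$ are blocking.

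*Step 3: no profile $(w,q)$ has $wS_W0$.* Suppose that one does. As $j_0$ is blocking, Lemma 1(d) gives $q\ne0$. So $w$ uses at most one selector, and such a selector is free. By (4), $w_b\le6$ and $\phi_b(w_b)\le18$. By Step 2, raising $w_b$ to 19 in $(w,q)$ gives a point of $\mathcal A$. This point does not outrank $(w,q)$, contradicting Lemma 1(c).

*Step 4: conclusion.* Let $i$ be an attribute of $Y$. By Step 3, a profile beating $e_{j_0}+e_i\in\mathcal U$ uses $j_0$, so it equals $e_{j_0}$. Hence $\phi_i(0)=0$, and $S_Y$ is sharp.

Let $w=e_{j_k}$ with $k\ge1$, and let $(w',q)$ be a profile with $q\ne0$. If $w'S_Ww$, then $w'$ uses $j_k$ by Step 3. If $wS_Ww'$, then $w'$ uses $j_k$ because $j_k$ is blocking. In both cases, $q\ne0$ forces $w'=w$. Lemma 3 now applies. ∎

### 6.3 Long lists with few attributes

Proposition 1 uses one attribute per down-set. We now show that four down-sets can carry a list of any length. For $0<h<m_i$, put
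$$
\mathcal L(i,h)=\{y:y_i<h\}\cup\{he_i\}.
$$

**Lemma 5.** *If a sharp outranking relation on at least two attributes represents $\mathcal L(i,h)$, then $\phi_i(h-1)=h-1$ and $\phi_i(h)=h$.*

*Proof.* Let $a$ be the worst point with $a_i=h-1$. By sharpness, a profile $p$ beating $(h+1)e_i$ is a multiple of $e_i$, and $a$ does not outrank it. By Lemma 1(c), $p=he_i$, so $\phi_i(h)=h$.

All other profiles are below $a$, so $a$ beats no profile. Hence $p$ does not beat $a$, and so $p$ does not outrank $a$. This gives $\phi_i(h-1)=h-1$. ∎

Let $T=\{0,\dots,\mu\}^3$, with $\mu\ge5$ and attributes 1, 2, 3. Let $\mathcal C_1,\dots,\mathcal C_\rho$ be down-sets of $T$, each containing a nonzero point. Put $m=2\rho$ and $Z=\{0,\dots,m\}^2$, with attributes 4 and 5, and write $|z|=z_4+z_5$.

In $Y=Z\times T$, define
$$
\mathcal E_k=\{(z,t):|z|<k\}\cup\{(z,0):|z|=k\}.
$$
Let $\mathcal H$ be obtained from $\mathcal E_{m+1}$ by replacing the section at $z^k=(2k-1,m-2k+1)$ with $\mathcal C_k$, for $k=1,\dots,\rho$. The sets $\mathcal E_m$, $\mathcal E_{m+2}$ and $\mathcal H$ are stacks.

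**Proposition 2.** *If a sharp outranking relation $S$ on $Y$ represents $\mathcal L(1,4)$, $\mathcal E_m$, $\mathcal E_{m+2}$ and $\mathcal H$, then $S_T$ represents every $\mathcal C_k$.*

*Proof.* We first show that $\phi_4$ and $\phi_5$ are the identity. Call a level $l$ of attribute $i$ *initial* if $l=0$ or $\phi_i(l-1)=l-1$. Let $\omega$ now denote the worst point of $T$.

Fix $k\in\{m,m+2\}$ and profiles for $\mathcal E_k$. By Lemma 5, $\phi_1(4)=4$. So, by Lemma 1(c), each profile is of one of two kinds: $(z,0)$ with $|z|=k$, or $(z,q)$ with $|z|<k$ and $q_1>4$.

*(A) If $|z|=k-1$ and $z_4$ is initial, no profile beats $(z,\omega)$.* Otherwise, $(z,\omega)$ beats a profile $(z',q)$. By sharpness, it is of the second kind. Since $z_4$ is initial, $z'_4\ge z_4$. Equality would give $(z',q)\le(z,\omega)$, so $z'_4>z_4$. Then $(z+(1,0),e_1)$ outranks $(z',q)$, and it beats this profile because $q_1>\phi_1(1)$. But this point is outside $\mathcal E_k$.

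*(B) Let $|z|=k$ and $z_5\ge1$. Suppose that $z_4$ is initial and that, if $z_4>0$, so is $z_4-1$. Then $z_5$ is initial.* A profile beating $(z,e_1)$ is of the first kind, say $(z',0)$. If $z'_4<z_4$, it beats $(z-(1,0),\omega)$. If $z'_5<z_5$, or if $z'=z$ and $z_5$ is not initial, it beats $(z-(0,1),\omega)$. Both conclusions contradict (A).

Statements (A) and (B) also hold with attributes 4 and 5 exchanged. Levels 0 and 1 are initial by sharpness. Suppose that levels $0,\dots,l$ of attribute 4 are initial, with $1\le l<m$. By (B) with $k=m$, levels $m-l$ and $m-l+1$ of attribute 5 are initial. By (B) with $k=m+2$ and the attributes exchanged, level $l+1$ of attribute 4 is initial. By induction and symmetry, all levels are initial, so $S_Z$ is $\le$.

Now take profiles for $\mathcal H$. Let $(z,q)$ be one of them, with $q\ne0$ and $z$ comparable with some $z^k$. We cannot have $z>z^k$, since $q\ne0$. If $z<z^k$, then $z<z'$ for one of the points $z'=z^k\pm(1,-1)$. The section at $z'$ is $T$, so $(z',q)$ contradicts Lemma 1(c). Hence $z=z^k$, and Lemma 3 applies. ∎

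### 6.4 Thresholds as truth values

A *system* consists of three classes of $\nu\ge1$ Boolean variables each, a set of *prescribed* variables, and a list of clauses. Each clause contains one variable from each class, and every variable occurs in some clause. A *solution* makes all prescribed variables true and exactly one variable true in each clause.

Put $\mu=4\nu+1$. Give the variables of each class the distinct *bases* $0,4,\dots,4\nu-4$. The variable of class $i$ with base $v$ occupies levels $v+1,v+2,v+3$ of attribute $i$. We associate with the system the following down-sets of $T$, each of which contains a nonzero point.

- **(C1)** The sets $\mathcal L(i,h)$ for $i\le3$ and $h=4,8,\dots,4\nu$. Also, $\mathcal L(i,v+1)$ for each prescribed variable of class $i$ and base $v$.
- **(C2)** For each variable of class $i$ and base $v$, the complement of
$$\{t:t_i\ge v+3\text{ and }t_k=\mu\text{ for }k\ne i\}.$$
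- **(C3)** For each clause with bases $\mathbf v=(v_1,v_2,v_3)$, the complement of
$$\{t:t\ge\mathbf v+(2,2,2)\}\cup\bigcup_{i\le3}\{t:t>\mathbf v+4e_i\}.$$

**Proposition 3.** *If the system has a solution, some sharp unanimity relation fits all these sets. If some sharp outranking relation represents all these sets, the system has a solution.*

*Proof.* Given a solution, let $\alpha_i$ be the identity, except that $\alpha_i(v+1)=v+2$ and $\alpha_i(v+2)=v+3$ for each false variable of class $i$ and base $v$.

For (C1), the point $he_i$ is tight and beats the whole complement. For (C2), the same holds for the point with $p_k=\mu$ for $k\ne i$, and with $p_i=v+2$ if the variable is true and $p_i=v+1$ if it is false.

For (C3), each point $\mathbf v+4e_i$ is tight and beats all points strictly above it. Suppose, by symmetry, that the true variable of the clause is in class 1, and put $p=\mathbf v+(1,3,3)$. Then $tSp$ iff $t\le p$, while $pSt$ iff $t\ge\mathbf v+(1,2,2)$. So a point beaten by $p$ satisfies $t\ge\mathbf v+(2,2,2)$, or $t>\mathbf v+4e_2$, or $t>\mathbf v+4e_3$. Thus $p$ is tight, and it beats every $t\ge\mathbf v+(2,2,2)$.

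Conversely, suppose that a sharp outranking relation represents all the sets. By (C1), Lemma 5 and sharpness, $\phi_i(v)=v$ and $\phi_i(v+3)=v+3$ for every base $v$. Declare a variable true if $\phi_i(v+1)=v+1$. Prescribed variables are true by Lemma 5.

In (C2), let $u$ be the least point of the complement and let $p$ be a profile beating it. Then $p_i\le v+3$, so $\phi_i(p_i)<\mu$. If $p_k<\mu$ for some $k\ne i$, raising $p_i$ to $\mu$ contradicts Lemma 1(c). So the only loss of $u$ against $p$ is on attribute $i$, and $\phi_i(p_i)\le v+2$. Lemma 1(c), applied to $u-e_i$, gives equality. Hence $p_i\in\{v+1,v+2\}$, and
$$
\phi_i(v+1)\le v+2,\qquad\phi_i(v+2)=v+2\ \text{ if the variable is true}.\tag{5}
$$

In (C3), let $p$ be a profile beating $u=\mathbf v+(2,2,2)$. Then $p_k\le\phi_k(v_k+2)\le v_k+3$ for all $k$. Since $p\not\ge u$, we may assume that $p_1\le v_1+1$. By Lemma 1(c), $\mathbf v+(1,3,3)$ outranks $p$.

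For $k=2,3$, this gives $\phi_k(p_k)\ge v_k+3$. By (5), $p_k\ge v_k+2$ and the variable of class $k$ is false. The only loss of $u$ against $p$ is therefore on attribute 1, and we obtain $\phi_1(p_1)=v_1+1$. Since $\phi_1(v_1)=v_1$, we have $p_1=v_1+1$, so the variable of class 1 is true. ∎

### 6.5 Proof of Theorem 4

Put $n_0=50^\kappa+\kappa+10$ and fix $n\ge n_0$. Given a system, form $\mathcal H$ from the sets (C1)–(C3) as in Section 6.3, and put
$$
\mathcal A=\mathcal A[\mathcal L(1,4),\mathcal E_m,\mathcal E_{m+2},\mathcal H,\dots,\mathcal H],
$$
with $n-n_0+1$ copies of $\mathcal H$. There are $n$ attributes. As $W$ is fixed, the table of $\mathcal A$ can be computed in time polynomial in the size of the system.

The partition is reduced, for the following reasons.

- The point $e_{j_0}$ separates levels 0 and 1 of every attribute other than $j_0$, and $e_{j_1}$ does so for $j_0$.
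- On axis $b$, an ordinary selector with $s^j_b=v$ separates $v$ from $v-1$ and from $v+1$.
- The set $\mathcal E_m$ separates all consecutive levels of attributes 4 and 5.
- On attributes 1, 2 and 3, (C1) separates each positive multiple of 4 from its neighbours. For each base $v$, (C2) separates $v+2$ from $v+3$, and (C3) separates $v+1$ from $v+2$.

If the system has a solution, take the relation of Proposition 3 and extend it to $Y$ as in Lemma 4. It fits the three stacks of Section 6.3. It also fits $\mathcal L(1,4)$, with tight point $4e_1$. A second application of Lemma 4 shows that the partition belongs to $F^u$.

Conversely, if the partition belongs to $F$ or to $\mathrm{PD}$, Propositions 1, 2 and 3 yield a solution. Hence
$$
\text{the partition belongs to }M\iff\text{the system has a solution}.\tag{6}
$$

For a set $V$ of Boolean variables, define a *basic system* as follows. Class $i$ consists of variables $x_i,\bar x_i$ for $x\in V$, a variable $f_i$, and a prescribed variable $\tau_i$. The clauses are $\{\tau_i,f_j,f_k\}$ and $\{x_i,\bar x_j,f_k\}$, for all $x\in V$ and all permutations $(i,j,k)$ of $(1,2,3)$. In a solution, the $f_i$ are false, the three $x_i$ are equal, and the $\bar x_i$ take the opposite value. So solutions correspond exactly to truth assignments on $V$.

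**Part 1.** Given $\ell$ bits, take $V=\{x^0,\dots,x^\ell\}$ and also prescribe $x^0_1$ and $x^\ell_1$. For $k=1,\dots,\ell$, add the clause $\{x^{k-1}_1,\bar x^k_2,f_3\}$ if the $k$th bit is 0, and the clause $\{x^{k-1}_1,x^k_2,f_3\}$ if it is 1. The system has a solution iff the number of ones is even.

The set $X$ depends only on $\ell$ and has size polynomial in $\ell$. The category of each alternative depends on at most one bit. Suppose that finitely many first-order axioms characterize $M$. Replace their quantifiers by conjunctions and disjunctions over all levels. By (6), this gives Boolean circuits of constant depth, polynomial size and unbounded fan-in that compute parity. No such circuits exist (Ajtai, 1983; Furst, Saxe and Sipser, 1984).

**Part 2.** It is NP-complete to decide whether a list of triples of variables admits an assignment with exactly one true variable in each triple (Schaefer, 1978). Add to the basic system the clause $\{x_1,y_2,z_3\}$ for each triple $(x,y,z)$. Then (6) gives NP-hardness. For $F^u$, $F^c$ and $F$, the maps $\alpha_i,\beta_i$, the family $\mathcal F$ and the set $\mathcal P$ form a certificate that can be checked in time polynomial in $|X|$. ∎

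## 7 Conclusion

For reduced twofold partitions, with profiles in $X$, we have shown that

1. the maximal antichain condition is a special case of a test valid for every given outranking relation whose strict part has no even circuit;
2. the five pseudo-disjunctive models are pairwise distinct, and each is strictly less expressive than ETRI-nB-pc;
3. with sufficiently many attributes, only $F^{\underline u}$ has a finite first-order axiomatization, and the other four are NP-hard to recognize.

The constant $n_0$ is far larger than the number of attributes in any application, and we have not tried to reduce it. Theorem 4 excludes a finite first-order characterization valid for every $n$, but one may still exist for small $n$, such as $n=3$. We also do not know whether recognizing ETRI-nB-pd is in NP.

These results lend support to the proposal of Bouyssou and Marchant (2015) and BMP24 to replace the pseudo-disjunctive rule by the dual of the pseudo-conjunctive one. With several profiles, that dual rule is characterized by linearity alone.

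## References

Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1–48.

Basu, S., Pollack, R. and Roy, M.-F. (2005). On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society* 133, 965–974.

Belahcène, K., Chevaleyre, Y., Labreuche, C., Maudet, N., Mousseau, V. and Ouerdane, W. (2018). Accountable approval sorting. *Proceedings of IJCAI 2018*.

Bouyssou, D. and Marchant, T. (2015). On the relations between ELECTRE TRI-B and ELECTRE TRI-C and on a new variant of ELECTRE TRI-B. *European Journal of Operational Research* 242, 201–211.

Bouyssou, D., Marchant, T. and Pirlot, M. (2023). A theoretical look at ELECTRE TRI-nB and related sorting models. *4OR* 21. arXiv:2008.09484.

Bouyssou, D., Marchant, T. and Pirlot, M. (2024). ELECTRE TRI-nB, pseudo-disjunctive: axiomatic and combinatorial results. arXiv preprint, October 2024. Our comments refer to this version. Journal version: *Theory and Decision* (2025), doi:10.1007/s11238-025-10034-2.

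Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77, 321–357.

Dunne, P. E. and Bench-Capon, T. J. M. (2001). Complexity and combinatorial properties of argument systems. Technical report, University of Liverpool.

Fernández, E., Figueira, J. R., Navarro, J. and Roy, B. (2017). ELECTRE TRI-nB: a new multiple criteria ordinal classification method. *European Journal of Operational Research* 263, 214–224.

Furst, M., Saxe, J. B. and Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17, 13–27.

Goldstein, W. M. (1991). Decomposable threshold models. *Journal of Mathematical Psychology* 35, 64–79.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC 1978*, 216–226.

Scott, D. and Suppes, P. (1958). Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23, 113–128.

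Titiev, R. J. (1972). Measurement structures in classes that are not universally axiomatizable. *Journal of Mathematical Psychology* 9, 200–205.
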